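\documentclass{article}
\usepackage[numbers]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\pd}{p_{\mathrm{data}}}
\newcommand{\hJ}{\widehat{J}}
\newcommand{\hX}{\widehat{X}}
\newcommand{\hP}{\widehat{\mathbb{P}}}
\newcommand{\KL}{\mathrm{KL}}

\title{When does score matching learn the tangent dynamics of a generative model?}
\author{Claude}
\date{Autonomous unpublished manuscript}

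\begin{document}
\maketitle

\begin{abstract}
The Jacobian of a generative model, and with it the Lyapunov vectors that describe how errors move the samples, is computed from derivatives of the learned score. Training controls only the values of the score, and only in mean square. We show that for samplers that inject noise, this is enough. The mean square drift error that bounds the relative entropy of the sample paths also bounds the error in the Jacobian of the entire sampler. The bound is linear in the root mean square error. Its constant depends on the exact dynamics, with no further dependence on the dimension or on the network. In discrete time, derivatives of the network enter only through a term that vanishes with the step size. For data on a manifold, we deduce that a diffusion sampler with excess training loss $\cL$ and noise strength $\gamma$ has leading Lyapunov vectors within an angle $O(\sqrt{\cL/\gamma})$ of the tangent space, up to an early stopping term. For bounded score errors of any size and roughness, the Lyapunov exponents and the tangent space are recovered exactly in the limit. The rate $\sqrt{\cL/\gamma}$ is sharp for every such target, and for the probability flow ODE, arbitrarily small errors can rotate the Lyapunov vectors arbitrarily. The proof conjugates the learned tangent dynamics to a small martingale perturbation of the exact one, using a corrector that is reflected inside a small ball.
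\end{abstract}

\section{Introduction}

A dynamical generative model turns noise into data by integrating a learned vector field \cite{song,karras,albergo}. The field always contains errors, and their effect on a sample is governed by the tangent dynamics, which is the product of the Jacobians of the sampling steps. Chandramoorthy and de Clercq \cite{cdc} observed that in diffusion models the most sensitive directions of this product, the leading finite-time Lyapunov vectors, are tangent to the data manifold. They proposed this \emph{alignment} as the reason why errors move samples along the manifold, and suggested using the Lyapunov vectors of a trained model to compute tangent spaces.

To pass from an exact model to an inexact one, they argue that alignment persists under perturbations that are small in $C^1$ \cite[Lemma 4.4]{cdc}. Score matching provides much less than this. An error of the form $a\sin(Nx)$ costs at most $a^2$ in the loss, while its derivative has size $aN$. A network with a tiny loss can therefore have a wrong Jacobian at most points and at every noise level. Why should the product of these Jacobians say anything about the data? Does the answer depend on the sampler?

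We show that the answer is decided by the noise injected during sampling. This noise is frozen in the analysis of \cite{cdc}, where stochastic and deterministic samplers are treated alike. A noisy path averages the derivative of the error, and what survives the averaging is controlled by the training loss. Our contributions are the following.

\textbf{The loss controls the Jacobian.} Let $\epsilon^2$ be the time-integrated mean square drift error, measured relative to the injected noise. We prove that the Jacobian of the learned sampler is within $O(\epsilon)$ of the exact one in Frobenius norm, with high probability (Theorem \ref{thm:main} and Corollary \ref{cor:cont}). No bound on the network or its derivatives is needed, and the data need not lie on a manifold. The result covers reverse diffusions, Langevin correctors and stochastic interpolants, and it has a version for the Euler--Maruyama scheme (Corollary \ref{cor:euler}).

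\textbf{Learned models are aligned.} For data on a manifold, consider a diffusion sampler with noise strength $\gamma$, where $\gamma=1$ is the reverse SDE and $\gamma=0$ is the probability flow ODE. If its excess loss is $\cL$ and it stops at noise level $\sigma$, then its leading Lyapunov subspace is within an angle $C(\sqrt{\cL/\gamma}+\sigma^{1/4})$ of the tangent space. If $\gamma>0$ and the score error is bounded, however large the bound, the Lyapunov exponents and the leading subspace converge almost surely to their exact values (Theorem \ref{thm:align}).

\textbf{The noise threshold is sharp.} For every such target, the worst-case misalignment is of order $\min\{1,\sqrt{\cL/\gamma}\}$ (Proposition \ref{prop:shear}). The loss therefore guarantees alignment exactly when it is small compared with $\gamma$. At $\gamma=0$, uniformly small errors can apply any rotation to the Lyapunov vectors while barely moving the samples (Proposition \ref{prop:ode}).

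\section{Preliminaries: exact and learned tangent dynamics}
\label{sec:prelim}

We write $|\cdot|$ for the Euclidean or Frobenius norm, $\|\cdot\|$ for the operator norm and $s_1\ge\dots\ge s_D$ for singular values. The exact and learned generating processes in $\RR^D$ are
\begin{equation}\label{eq:sde}
dX_t=v_t(X_t)\,dt+g_t\,dW_t,\qquad
d\hX_t=(v_t+\chi_t)(\hX_t)\,dt+g_t\,dW_t,
\end{equation}
with the same initial law. Here $\chi$ is the learning error, and $g_t>0$ is a continuous scalar function.

We assume that $v,\nabla v,\nabla^2v$ are continuous, and that the two derivatives are bounded on bounded time intervals. We also assume that the law $\rho_t$ of $X_t$ is the convolution of some probability measure with $N(0,\sigma_t^2I)$, where $\sigma_t>0$ is continuous. This last property holds for diffusion models and for interpolants with an independent Gaussian latent variable \cite{albergo}, away from the endpoints where that variable vanishes. About the error, we assume only that $\chi$ and $\nabla\chi$ are continuous and that $\chi$ grows at most linearly in $x$, locally uniformly in $t$. These conditions on $\chi$ make the objects below well defined. They never enter a constant.

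\textbf{Tangent dynamics.} Along any continuous path $(x_t)$, define matrices by
\[
\partial_tJ_{s,t}=\nabla v_t(x_t)\,J_{s,t},\qquad
\partial_t\hJ_{s,t}=\nabla(v_t+\chi_t)(x_t)\,\hJ_{s,t},\qquad J_{s,s}=\hJ_{s,s}=I,
\]
and set $J_t=J_{0,t}$, $\hJ_t=\hJ_{0,t}$. Along a learned path, $\hJ_T$ is the derivative of the output $\hX_T$ with respect to the seed, at fixed noise. The matrix $J_T$ is the derivative that the exact model assigns to the same path. As in \cite{cdc}, the finite-time Lyapunov vectors are the left singular vectors of $\hJ_T$. The finite-time Lyapunov exponents are $\lambda_i(T)=T^{-1}\log s_i(\hJ_T)$.

Any perturbation bound must depend on how much the exact dynamics amplifies perturbations. We measure this as follows.

\begin{definition}\label{def:tame}
Let $M,\Lambda\ge1$. A path is \emph{$(M,\Lambda)$-tame} on an interval if $\|J_{s,t}\|\le M$ for all $s\le t$ in that interval, and $\int\|\nabla v_t(x_t)\|\,dt\le\Lambda$ over it.
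\end{definition}

\textbf{The size of the error.} Let $\PP$ and $\hP$ be the path laws of $X$ and $\hX$ on $[0,T]$, and put
\begin{equation}\label{eq:eps}
\epsilon^2=\int_0^T\frac{\EE|\chi_t(X_t)|^2}{g_t^2}\,dt,\qquad S=\int_0^T\frac{g_t^2}{\sigma_t^2}\,dt .
\end{equation}
The expectation is taken under the exact marginals, as in training. Girsanov's theorem gives $\KL(\PP\|\hP)\le\epsilon^2/2$; see, e.g., \cite{chen}. Since $\int(\sqrt{d\PP}-\sqrt{d\hP})^2\le\KL(\PP\|\hP)$, the triangle inequality in $L^2$ gives, for every event $E$,
\begin{equation}\label{eq:transfer}
\hP(E)\le2\,\PP(E)+2\,\KL(\PP\|\hP)\le 2\,\PP(E)+\epsilon^2 .
\end{equation}
This compares the laws of the paths. It does not compare $\hJ$ with $J$, which are different functions of the path.

\textbf{Diffusion models.} Let $Y\sim\pd$ have compact support, let $Z$ be an independent standard Gaussian vector, and choose units so that the noise level is $\sigma_t=e^{-t}$. The exact denoiser and its Jacobian are
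\[
m_t(x)=\EE[Y\mid Y+\sigma_tZ=x],\qquad \nabla m_t(x)=\sigma_t^{-2}\,\mathrm{Cov}(Y\mid Y+\sigma_tZ=x).
\]
For every \emph{noise strength} $\gamma\ge0$, the process
\begin{equation}\label{eq:diffusion}
dX_t=(1+\gamma)\big(m_t(X_t)-X_t\big)\,dt+\sqrt{2\gamma}\,\sigma_t\,dW_t,\qquad X_0\sim\rho_0,
\end{equation}
has marginals $\rho_t=\pd*N(0,\sigma_t^2I)$ \cite{karras}. The variance-preserving formulation differs by a time change and a scalar rescaling, neither of which changes the Lyapunov vectors.

Write the learned denoiser as $m_t+\sigma_te_t$. Up to sign, $e_t$ is the error in the predicted noise, and $e_t/\sigma_t$ is the score error. The excess training loss $\cL_T$ is related to \eqref{eq:eps}, for $\gamma>0$, by
\begin{equation}\label{eq:loss}
\cL_T:=\int_0^T\EE|e_t(X_t)|^2\,dt,\qquad
\epsilon^2=\frac{(1+\gamma)^2}{2\gamma}\,\cL_T,\qquad S=2\gamma T .
\end{equation}

\section{Why the training loss controls the Jacobian}
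\label{sec:main}

The mechanism is visible in one dimension. If $X$ is a Brownian motion and $\Phi'=\chi$, then It\^o's formula gives
\[
\int_0^T\chi'(X_t)\,dt=2\Phi(X_T)-2\Phi(X_0)-2\int_0^T\chi(X_t)\,dX_t .
\]
The right side contains no derivative of $\chi$. In higher dimensions the Jacobians do not commute, so we need to control a time-ordered product. We do this directly in discrete time.

\textbf{Discrete setting.} Let $X_0,\dots,X_n$ be a Markov chain in $\RR^D$ with transition operators $\cP_k\phi(x)=\EE[\phi(X_{k+1})\mid X_k=x]$. Assume that for each $k<n$ there are $a_k>0$ and $K_k\ge0$ with the following properties.
\begin{itemize}
\item[(A1)] For every bounded Borel function $\phi$, the function $\cP_k\phi$ is Lipschitz, and $a_k|\nabla\cP_k\phi|^2\le\cP_k(\phi^2)-(\cP_k\phi)^2$ almost everywhere.
\item[(A2)] $X_k$ has a positive $C^2$ density $\rho_k$ with $\nabla^2\log\rho_k\succeq-K_kI$.
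\end{itemize}
In the applications, $a_k$ is essentially the variance injected at step $k$, and $K_k$ is the inverse square of the noise level.

Let $A_k$ be matrix-valued Borel functions of $X_k$, and let $\chi_k:\RR^D\to\RR^D$ be locally Lipschitz. Define
\[
J_{j,k}=(I+A_{k-1})\cdots(I+A_j),\qquad
\hJ_{k+1}=\big(I+A_k+\nabla\chi_k(X_k)\big)\hJ_k,
\]
with $J_{k,k}=\hJ_0=I$ and $J_k=J_{0,k}$. A path is $(M,\Lambda)$-tame if $\max_{j\le k}\|J_{j,k}\|\le M$ and $\sum_k\|A_k\|\le\Lambda$. The discrete counterparts of \eqref{eq:eps} are
\[
\epsilon^2=\sum_{k<n}\left(\frac{\EE|\chi_k(X_k)|^2}{a_k}+\EE|\nabla\chi_k(X_k)|^2\right),\qquad S=\sum_{k<n}a_kK_k .
\]
For a scheme with step size $h$, both $\chi_k$ and $a_k$ are of order $h$. The first part of $\epsilon^2$ is then the training loss, and the second part is $O(h)$.

\begin{theorem}[Stability of the tangent dynamics]\label{thm:main}
Under \textup{(A1)} and \textup{(A2)}, for all $M,\Lambda\ge1$ and $\delta\in(0,1]$,
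\[
\PP\Big(\text{the path is $(M,\Lambda)$-tame and }\max_{k\le n}|\hJ_k-J_k|>\delta\Big)
\le10^5\,M^4\Lambda^3(1+S)\,\frac{\epsilon^2}{\delta^2}.
\]
\end{theorem}

We may assume that $\epsilon<\infty$. The proof uses two lemmas. The first is the classical Bochner bound for a weighted divergence, and it is the reason why $D$ does not appear. We write $\|\cdot\|_2$ for the $L^2$ norm under the relevant marginal.

\begin{lemma}\label{lem:ibp}
Let $\rho$ be a positive $C^2$ probability density with $\nabla^2\log\rho\succeq-KI$, $K\ge0$. Let $F$ be a bounded Lipschitz matrix field, and let $\chi$ be a locally Lipschitz vector field with $\chi,\nabla\chi\in L^2(\rho)$. Then
\[
\big|\EE_\rho\langle F,\nabla\chi\rangle\big|\le\|\chi\|_2\big(\|\nabla F\|_2+\sqrt K\,\|F\|_2\big).
\]
\end{lemma}

\begin{proof}
By cutting off and mollifying, we may take $F$ smooth and compactly supported. For a vector field $f$, put $\nabla^*f=-\mathrm{div}f-f\cdot\nabla\log\rho$, which is the adjoint of the gradient in $L^2(\rho)$. We have $\partial_i\nabla^*f=\nabla^*\partial_if-(\nabla^2\log\rho\,f)_i$. Two integrations by parts then give
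\[
\|\nabla^*f\|_2^2=\EE_\rho\sum_{i,j}\partial_if_j\,\partial_jf_i-\EE_\rho\,f\cdot\nabla^2\log\rho\,f\le\|\nabla f\|_2^2+K\|f\|_2^2 .
\]
If $F_i$ are the rows of $F$, then $\EE_\rho\langle F,\nabla\chi\rangle=\sum_i\EE_\rho[\chi^i\,\nabla^*F_i]$, where $\chi^i$ are the components of $\chi$. The Cauchy--Schwarz inequality concludes the proof.
\end{proof}

\textbf{A reflected corrector.} We look for changes of frame $I+w_k(X_k)$ that absorb $\nabla\chi_k$ in conditional mean. Such frames must stay close to the identity, and a mean square bound on $\chi$ does not ensure this. We therefore force the constraint by projection, and show that the projection costs little.

Fix $\theta\in(0,1/2]$, and let $\Theta$ be the nearest point projection of matrices onto the Frobenius ball $\{|w|\le\theta\}$. Starting from $w_n=0$, define matrix fields backward in time by
\begin{equation}\label{eq:corrector}
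\bar w_k=\cP_kw_{k+1},\qquad
\tilde w_k=\bar w_k+(I+\bar w_k)\nabla\chi_k,\qquad
w_k=\Theta(\tilde w_k).
\end{equation}
The projection defect and the martingale increment are
\[
r_k=\tilde w_k-w_k,\qquad \xi_k=w_{k+1}(X_{k+1})-\bar w_k(X_k).
\]
From now on, a field with index $k$ is evaluated at $X_k$.

\begin{lemma}\label{lem:corrector}
The corrector satisfies
\[
\sum_{k<n}\EE|\xi_k|^2\le32(1+S)\epsilon^2,\qquad
\sum_{k<n}\EE|r_k|\le\frac{8(1+S)\epsilon^2}{\theta}.
\]
\end{lemma}

\begin{proof}
Put $V_k=\EE|\xi_k|^2=\|w_{k+1}\|_2^2-\|\bar w_k\|_2^2$ and $\omega=\max_k\|w_k\|_2$. Then $|\bar w_k|\le\theta$ and $\|\bar w_k\|_2\le\omega$. Applying (A1) to each entry of $w_{k+1}$ gives $a_k\|\nabla\bar w_k\|_2^2\le V_k$.

Where $r_k\ne0$, we have $|w_k|=\theta$ and $|\tilde w_k|=\theta+|r_k|$. Hence, with $F_k=(I+\bar w_k)^\top\bar w_k$,
\[
|w_k|^2+2\theta|r_k|\le|\tilde w_k|^2\le|\bar w_k|^2+2\langle F_k,\nabla\chi_k\rangle+\tfrac94|\nabla\chi_k|^2 .
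\]
Since $\theta\le1/2$, we have $|F_k|\le2|\bar w_k|$ and $|\nabla F_k|\le2|\nabla\bar w_k|$. By Lemma \ref{lem:ibp},
\[
2\,\EE\langle F_k,\nabla\chi_k\rangle
\le4\|\chi_k\|_2\Big(\sqrt{V_k/a_k}+\omega\sqrt{K_k}\Big)
\le\frac{V_k}2+\frac{8\|\chi_k\|_2^2}{a_k}+4\omega\sqrt{K_k}\,\|\chi_k\|_2 .
\]
Combining the last two displays,
\[
\|w_k\|_2^2+\frac{V_k}2+2\theta\,\EE|r_k|
\le\|w_{k+1}\|_2^2+\frac{8\|\chi_k\|_2^2}{a_k}+\frac94\|\nabla\chi_k\|_2^2+4\omega\sqrt{K_k}\,\|\chi_k\|_2 .
\]
Sum over $k\ge j$, and use $\sum_k\sqrt{K_k}\|\chi_k\|_2\le\sqrt S\,\epsilon$. For every $j$, this gives
\[
\|w_j\|_2^2+\sum_{k\ge j}\Big(\frac{V_k}2+2\theta\,\EE|r_k|\Big)
\le8\epsilon^2+4\omega\sqrt S\,\epsilon\le8(1+S)\epsilon^2+\frac{\omega^2}2 .
\]
Taking the maximum over $j$ shows that $\omega^2\le16(1+S)\epsilon^2$. The right side is thus at most $16(1+S)\epsilon^2$, and the case $j=0$ gives both claims.
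\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Take $\theta=\delta/(60M^2\Lambda^2)$. Since $w_{k+1}=\bar w_k+\xi_k$, the recursion \eqref{eq:corrector} gives the exact identity
\begin{equation}\label{eq:conj}
(I+w_{k+1})(I+A_k+\nabla\chi_k)=(I+A_k)(I+w_k)+\xi_k+R_k,
\end{equation}
where $R_k=r_k+\xi_k\nabla\chi_k+w_{k+1}A_k-A_kw_k$.

Set $U_k=(I+w_k)\hJ_k$ and $N_k=\sum_{j<k}(\xi_j+R_j)\hJ_j$. By \eqref{eq:conj},
\[
U_{k+1}=(I+A_k)U_k+N_{k+1}-N_k .
\]
We solve this recursion and sum by parts, using $J_{j,k}-J_{j+1,k}=J_{j+1,k}A_j$:
\[
U_k-J_kU_0=\sum_{j<k}J_{j+1,k}(N_{j+1}-N_j)=N_k+\sum_{j<k}J_{j+1,k}A_jN_j .
\]
Moreover, $(I+w_k)(\hJ_k-J_k)=U_k-J_kU_0+J_kw_0-w_kJ_k$, and $\|(I+w_k)^{-1}\|\le2$. On a tame path we obtain
\begin{equation}\label{eq:pathwise}
|\hJ_k-J_k|\le4M\Lambda\max_{j\le k}|N_j|+4\theta M .
\end{equation}

To bound $N$, introduce
\[
Z_1=\max_{k\le n}\Big|\sum_{j<k}\xi_j\hJ_j\mathbf 1_{\{\|\hJ_j\|\le2M\}}\Big|,\qquad
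Z_2=\sum_{j<n}\big(|r_j|+|\xi_j|\,|\nabla\chi_j|\big).
\]
The sum in $Z_1$ is a martingale, because $\hJ_j$ is determined by $X_0,\dots,X_{j-1}$ and $\EE[\xi_j\mid X_0,\dots,X_j]=0$. By Lemma \ref{lem:corrector}, Doob's inequality and the Cauchy--Schwarz inequality,
\[
\EE Z_1^2\le512M^2(1+S)\epsilon^2,\qquad \EE Z_2\le9(1+S)\epsilon^2/\theta .
\]
Suppose that the path is tame and that $k$ is the first index with $|\hJ_k-J_k|>\delta$. Then $\|\hJ_j\|\le2M$ for $j<k$, so $\max_{j\le k}|N_j|\le Z_1+2M(Z_2+2\theta\Lambda)$. By \eqref{eq:pathwise},
\[
\delta<4M\Lambda Z_1+8M^2\Lambda Z_2+20\theta M^2\Lambda^2 .
\]
The last term equals $\delta/3$. Hence $Z_1>\delta/(12M\Lambda)$ or $Z_2>\delta/(24M^2\Lambda)$. By Markov's inequality, these two events have total probability at most $(73728+12960)M^4\Lambda^3(1+S)\epsilon^2/\delta^2$.
\end{proof}

\textbf{Application to samplers.} We return to \eqref{eq:sde}. Let $t_k=kh$, $T=nh$ and $G_k=\int_{t_k}^{t_{k+1}}g_t^2\,dt$. The learned Euler--Maruyama sampler is
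\[
\hX_{k+1}=\hX_k+h(v_{t_k}+\chi_{t_k})(\hX_k)+\int_{t_k}^{t_{k+1}}g_t\,dW_t .
\]
Along its path, let $\hJ_k$ be its Jacobian, and let $J_k$ be the product of the matrices $I+h\nabla v_{t_j}(\hX_j)$, $j<k$. Put $S_h=\sum_kG_k/\sigma_{t_k}^2$ and
\[
\epsilon_h^2=\sum_k\frac{h^2\,\EE|\chi_{t_k}(X_{t_k})|^2}{G_k}+h^2\sum_k\EE|\nabla\chi_{t_k}(X_{t_k})|^2 .
\]
Let $\KL_h$ be the relative entropy of the law of $(X_{t_k})_k$ with respect to that of $(\hX_k)_k$. This is the quantity that the usual Girsanov analysis of a sampler bounds, without derivatives of the network \cite{chen,benton}.

\begin{corollary}[Discrete samplers]\label{cor:euler}
There is a universal constant $C$ such that, if $h\sup_{t\le T,x}\|\nabla v_t(x)\|\le1$, then for $M,\Lambda\ge1$ and $\delta\in(0,1]$, the learned sampler satisfies
\[
\hP\Big((M,\Lambda)\text{-tame and }\max_k|\hJ_k-J_k|>\delta\Big)
\le CM^4\Lambda^3(1+S_h)\frac{\epsilon_h^2}{\delta^2}+2\,\KL_h .
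\]
\end{corollary}

\begin{corollary}[Continuous time]\label{cor:cont}
There is a universal constant $C$ such that, for $M,\Lambda\ge1$ and $\delta\in(0,1]$, the event
\[
\Big\{(M,\Lambda)\text{-tame on }[0,T]\text{ and }\sup_{t\le T}|\hJ_t-J_t|>\delta\Big\}
\]
has probability at most $CM^4\Lambda^3(1+S)\epsilon^2/\delta^2$ under both $\PP$ and $\hP$, with $\epsilon$ and $S$ as in \eqref{eq:eps}.
\end{corollary}

Both are proved in Appendix \ref{app:cor}, by applying Theorem \ref{thm:main} to the exact process at the grid times. If $\chi$ is $L$-Lipschitz, the derivative term in $\epsilon_h^2$ is at most $hTDL^2$. Thus $L$ need not be small, and its effect is removed by polynomially many steps. Some such term is necessary, since $\hJ_1-J_1=h\nabla\chi_0$.

\begin{remark}[Size of the constants]
Consider the diffusion model \eqref{eq:diffusion} with $0<\gamma\le1$ and $T\ge1$. If $\pd$ is log-concave, the Brascamp--Lieb inequality gives $0\preceq\nabla m_t\preceq I$. Every path is then $(1,2T)$-tame, and the bound in Corollary \ref{cor:cont} is $CT^4\cL_T/(\gamma\delta^2)$ in every dimension. Recall that $T=\log(1/\sigma_T)$.

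For arbitrary data, $\EE\,\mathrm{tr}\,\nabla m_t(X_t)\le D$, so $\EE\int_0^T\|\nabla v_t(X_t)\|\,dt\le2(D+1)T$. A path on which this integral is at most $\Lambda$ is $(e^\Lambda,\Lambda)$-tame. For fixed $D$ and $T$, it follows that $\hJ_T-J_T\to0$ in probability as $\cL_T/\gamma\to0$, uniformly over all compactly supported targets and all networks.
\end{remark}

\section{Alignment of learned models}
\label{sec:align}

Assume now that $\pd$ has a positive Lipschitz density on a compact $C^2$ submanifold $\cM\subset\RR^D$ without boundary, of dimension $1\le d<D$. Let $\Pi_y$ be the orthogonal projector onto $T_y\cM$, and let $\pi(x)$ be a measurably chosen nearest point of $\cM$ to $x$. For the learned version of \eqref{eq:diffusion}, let $\widehat\Pi_T$ be the projector onto the span of the $d$ leading Lyapunov vectors. Put $\lambda_i^*=0$ for $i\le d$ and $\lambda_i^*=-(1+\gamma)$ for $i>d$.

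\begin{theorem}[Alignment from the training loss]\label{thm:align}
Let $0<\gamma\le1$.
\begin{itemize}
\item[(a)] For every $\eta\in(0,1)$ there is a constant $C$, depending only on $\pd$ and $\eta$, with the following property. For every $T\ge1$ and every learned denoiser with $\cL_T\le\gamma/C$, with probability at least $1-\eta$,
\[
\big\|\widehat\Pi_T-\Pi_{\pi(\hX_T)}\big\|\le C\Big(\sqrt{\cL_T/\gamma}+\sigma_T^{1/4}\Big)
\]
and
\[
\max_i|\lambda_i(T)-\lambda_i^*|\le C\Big(\sqrt{\cL_T/\gamma}+1/T\Big).
\]
\item[(b)] Suppose only that $\cL_\infty<\infty$. The event $\mathcal F=\{\int_0^\infty|e_t(\hX_t)|^2dt<\infty\}$ has probability at least $e^{-\cL_\infty/\gamma}$. Almost surely on $\mathcal F$, as $T\to\infty$,
\[
\hX_T\to\hX_\infty\in\cM,\qquad \widehat\Pi_T\to\Pi_{\hX_\infty},\qquad\lambda_i(T)\to\lambda_i^*\quad(1\le i\le D).
\]
\end{itemize}
\end{theorem}

The event $\mathcal F$ is certain if $\int_0^\infty\sup_x|e_t(x)|^2dt<\infty$. This includes every bounded score error, as well as score errors that blow up like $\sigma_t^{-\alpha}$ with $\alpha<1$. In (b), the derivative of the error may grow arbitrarily fast as the noise level decreases.

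We use Corollary \ref{cor:cont} on time windows of bounded length, together with two lemmas of a standard type. The first is a Laplace estimate for the exact denoiser, and the second is a graph transform argument \cite{hps}. Their proofs are in Appendices \ref{app:laplace} and \ref{app:products}.

\begin{lemma}\label{lem:exact}
For $0\le\gamma\le1$, the exact process converges almost surely to a point $X_\infty\in\cM$. With $C$ depending only on $\pd$,
\[
\EE|X_t-X_\infty|\le C\sigma_t,\qquad\EE\|\nabla m_t(X_t)-\Pi_{X_\infty}\|\le C\sigma_t^{1/2}.
\]
\end{lemma}

\begin{lemma}\label{lem:products}
Let $\Pi$ be an orthogonal projector of rank $d$. Let $J=B_{n-1}\cdots B_{k_0}H$, where $\|H\|,\|H^{-1}\|\le\kappa$ and
\[
\|B_k-\Pi-q_k(I-\Pi)\|\le\delta_k\le10^{-3},\qquad e^{-4}\le q_k\le e^{-1}.
\]
Then, with a universal constant $C$, the projector $\widehat\Pi$ onto $d$ leading left singular vectors of $J$ satisfies
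\[
\|\widehat\Pi-\Pi\|\le4\sum_k2^{k-n}\delta_k+16\kappa^22^{k_0-n}.
\]
Moreover, $\log s_i(J)$ is within $\log(4\kappa)+C\sum_k\delta_k$ of $0$ for $i\le d$, and of $\sum_k\log q_k$ for $i>d$.
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:align}]
We first evaluate both $J$ and $\hJ$ along the exact process, and change measure at the end. Take $T=\infty$ when defining the windows for part (b). By \eqref{eq:loss}, $\epsilon^2\le2\cL_T/\gamma$. Put $\Pi=\Pi_{X_\infty}$, $I_k=[k,k+2]\cap[0,T]$, and
\[
b_k=\int_k^{k+2}\|\nabla m_t(X_t)-\Pi\|\,dt,\qquad
\Delta_k=\sup_{t\in I_k}\|\hJ_{k,t}-J_{k,t}\|.
\]
Lemma \ref{lem:exact} gives $\EE b_k\le Ce^{-k/2}$.

We have $\nabla v_t=(1+\gamma)(\nabla m_t-I)$. The constant matrix $(1+\gamma)(\Pi-I)$ generates a semigroup of contractions, so iterating Duhamel's formula gives
\begin{equation}\label{eq:window}
\big\|J_{s,t}-\Pi-e^{-(1+\gamma)(t-s)}(I-\Pi)\big\|\le e^{2b_k}-1\qquad(s\le t\text{ in }I_k).
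\end{equation}
If $b_k\le1$, the path is therefore $(e^2,6)$-tame on $I_k$. On each window $S\le4$, and almost every time lies in at most two windows. Applying Corollary \ref{cor:cont} on each window and summing, we get
\begin{equation}\label{eq:sum}
\sum_k\PP(b_k\le1,\ \Delta_k>\delta)\le C\epsilon^2/\delta^2\qquad(0<\delta\le1).
\end{equation}
For finite $T$ and $n=\lfloor T\rfloor>k_0$, we factor
\begin{equation}\label{eq:factor}
\hJ_T=\hJ_{n-1,T}\,\hJ_{n-2,n-1}\cdots\hJ_{k_0,k_0+1}\,\hJ_{k_0}.
\end{equation}
By \eqref{eq:window}, this has the form in Lemma \ref{lem:products}, with $H=\hJ_{k_0}$ and $\delta_k=\Delta_k+e^{2b_k}-1$, as soon as these numbers are at most $10^{-3}$.

\emph{(a)} Constants may now depend on $\pd$ and $\eta$, and $\epsilon$ is assumed small in terms of these. Fix $k_0$ large. Each of the following statements fails with probability at most $\eta/20$.
\begin{itemize}
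\item $b_k\le e^{-k/4}$ for all $k\ge k_0$. This follows from Markov's inequality and a union bound.
\item $\Delta_k\le C\epsilon$ for every $k$ with $b_k\le1$. This follows from \eqref{eq:sum}.
\item $|X_T-X_\infty|\le C\sigma_T$. This follows from Lemma \ref{lem:exact}.
\item $\|\hJ_t\|,\|\hJ_t^{-1}\|\le\kappa$ for all $t\le\min\{T,k_0+1\}$, for a suitable constant $\kappa$.
\end{itemize}
For the last item, choose $\Lambda$ so that $\int_0^{k_0+1}\|\nabla v_t(X_t)\|dt\le\Lambda$ with probability at least $1-\eta/40$. On this event the path is $(e^\Lambda,\Lambda)$-tame up to time $k_0+1$, and $\|J_t^{-1}\|\le e^\Lambda$. Corollary \ref{cor:cont} with $\delta=e^{-\Lambda}/2$ gives the claim with $\kappa=2e^\Lambda$.

Suppose that all four statements hold. If $T<k_0+1$, both conclusions follow from the last item by enlarging $C$. Otherwise, $\delta_k\le C\epsilon+7e^{-k/4}\le10^{-3}$ for $k\ge k_0$. Lemma \ref{lem:products} then gives
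\[
\|\widehat\Pi_T-\Pi\|\le C(\epsilon+e^{-T/4}),\qquad|\log s_i(\hJ_T)-\lambda_i^*T|\le C(1+\epsilon T).
\]
Since $y\mapsto\Pi_y$ is Lipschitz and $|\pi(X_T)-X_\infty|\le2|X_T-X_\infty|$, we may replace $\Pi$ by $\Pi_{\pi(X_T)}$. The resulting inequalities depend only on the path up to time $T$, and they fail with $\PP$-probability at most $\eta/5$. By \eqref{eq:transfer}, they fail with $\hP$-probability at most $2\eta/5+\epsilon^2\le\eta$.

\emph{(b)} Almost surely $\sum_kb_k<\infty$. By \eqref{eq:sum} and the Borel--Cantelli lemma, $\Delta_k\to0$, and so $\delta_k\to0$. Apply Lemma \ref{lem:products} to \eqref{eq:factor} with a sufficiently large, path-dependent $k_0$. The matrix $\hJ_{k_0}$ is invertible because it solves a linear ODE. Both $\sum_{k<n}2^{k-n}\delta_k$ and $n^{-1}\sum_{k<n}\delta_k$ tend to zero. Hence the three limits hold $\PP$-almost surely.

Let $\tau_N$ be the first time at which $\int_0^t|e_s|^2ds$, evaluated along the path, reaches $N$. By Novikov's criterion and Girsanov's theorem, $\PP$ and $\hP$ are equivalent on the $\sigma$-field of events determined up to $\tau_N$. Since $\mathcal F=\bigcup_N\{\tau_N=\infty\}$, every $\PP$-null subset of $\mathcal F$ is $\hP$-null. Finally, $\PP(\mathcal F)=1$, so the data processing inequality gives $-\log\hP(\mathcal F)\le\KL(\PP\|\hP)\le\cL_\infty/\gamma$.
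\end{proof}

\textbf{Consequences for learning geometry.} Part (a) converts any bound on the score matching loss into a bound for the tangent space computed from Lyapunov vectors. It also shows that the gap in the Lyapunov spectrum occurs at the intrinsic dimension. For stochastic samplers, this justifies the proposal in \cite{cdc} that the data used to learn a generative model also suffice to learn the tangent bundle from its dynamics.

\section{Related Work}
\label{sec:related}

Support recovery under large score errors is by now well studied. Pidstrigach \cite{pidstrigach} obtains it from Girsanov's theorem, and our final change of measure follows that argument. Li, Shen, Hsieh and He \cite{lshh} separate the accuracy needed for the support from that needed for the density. Alieva, Iyer, Novikov and Ryzhik \cite{ainr} allow a fixed relative score error and large time steps. These results, like the convergence bounds of \cite{chen,benton}, concern the samples and not the derivative of the sampler.

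The Lyapunov analysis of generative models that we build on is due to \cite{cdc}. Fukumizu et al.\ \cite{fukumizu} compute terminal Lyapunov exponents for optimal transport flow matching. The spectrum of the score Jacobian is used to detect manifolds in \cite{ventura}. Tangent spaces can also be estimated from many values of the score, without differentiating it \cite{stanczuk}. Our subject is the sensitivity of the sampler itself. For deterministic samplers, the need for derivative information is well recognized \cite{lwcc,cont}. An $L^2$ bound can be interpolated with bounds on higher derivatives of a network, but the result then depends on those bounds. We know of no earlier guarantee for the Jacobian or the Lyapunov vectors of a learned sampler in terms of the loss alone.

The closest mathematical work is on regularization by noise. Removing a rough drift with a corrector goes back to Zvonkin \cite{zvonkin}, and martingale approximation through an energy estimate to Kipnis and Varadhan \cite{kv}. Davie \cite{davie} bounded the time integral of the gradient of a bounded field along a Brownian path. Flandoli, Gubinelli and Priola \cite{fgp} proved differentiability of the stochastic flow, and stability of its derivative, for H\"older drifts. Sobolev bounds on the flow are known for bounded drifts \cite{mnp}, for drifts in $L^q_tL^p_x$ with $D/p+2/q<1$ \cite{ff}, and for critical and form-bounded drifts \cite{rz,km,lz}. The last two works also use energy estimates. All of these assumptions control the drift uniformly over locations, and none follows from a mean square bound under the marginals. The step that allows this weaker hypothesis here is the projection in \eqref{eq:corrector}, whose cost is paid by the same energy estimate that controls the martingale. It is a discrete relative of the reflection of a backward SDE in a convex set \cite{gpp}.

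\section{Examples of misalignment}
\label{sec:examples}

We now show that the dependence on the noise strength cannot be improved. In the two propositions below, $\pd$ is any compactly supported distribution, $D\ge2$, and $T>0$ is fixed. The exact and learned samplers use the same seed and noise, and each Jacobian is taken along its own sampler's path.

\begin{proposition}[Errors act as a random shear]\label{prop:shear}
Let $\gamma,\cL>0$, and let $u,\nu$ be orthogonal unit vectors. There is a sequence of smooth errors with $\cL_T\le\cL$ along which $\hX_T-X_T\to0$ uniformly and
\[
(\hX_T,\hJ_T)\ \longrightarrow\ \big(X_T,\,(I+\beta\,\nu u^\top)J_T\big)\quad\text{in law},
\]
where $\beta\sim N\big(0,(1+\gamma)^2\cL/\gamma\big)$ is independent of $(X_T,J_T)$.
\end{proposition}

\begin{proof}
Choose a smooth function $\psi$ supported in $(T-\tau,T)$ with $\int\psi^2=1$, and set
\[
e_t(x)=\sqrt{\cL}\,\psi_t\sin(Nu\cdot x)\,\nu .
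\]
The loss is at most $\cL$. The two samplers agree until time $T-\tau$. Since $\int|\psi|\le\sqrt\tau$, Gr\"onwall's inequality gives $|\hX_t-X_t|=O(\sqrt\tau)$, uniformly in $N$.

Put $y_t=u\cdot\hX_t$ and $E=\nu u^\top$. Then $\nabla\chi_t(\hX_t)=\dot\beta_tE$, where
\[
\beta_t=(1+\gamma)\sqrt\cL\int_0^t\sigma_s\psi_s\,N\cos(Ny_s)\,ds .
\]
Because $u\perp\nu$, we have $dy_t=u\cdot v_t(\hX_t)\,dt+g_t\,u\cdot dW_t$. It\^o's formula gives
\begin{equation}\label{eq:ito}
N\cos(Ny_t)\,dt=-\frac2{g_t^2}\Big(\sin(Ny_t)\,dy_t+\frac1N\,d\cos(Ny_t)\Big).
\end{equation}
Substitute this into $\beta_t$, use $g_t^2=2\gamma\sigma_t^2$, and integrate the last term by parts. We obtain
\[
\beta_t=-(1+\gamma)\sqrt{2\cL/\gamma}\int_0^t\psi_s\sin(Ny_s)\,u\cdot dW_s+O(\sqrt\tau)+O_\tau(1/N),
\]
where the suprema over $t$ of the remainders are bounded in $L^2$. The stochastic integral has total quadratic variation $\frac12-\frac12\int\psi_s^2\cos(2Ny_s)ds$. This tends to $1/2$ as $N\to\infty$, by \eqref{eq:ito} with $2N$ in place of $N$.

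Let $\tau\to0$, with $N=N(\tau)$ growing fast enough. The stochastic integral is a time change of a Brownian motion that is independent of the past at time $T-\tau$. Hence $\sup_t|\beta_t|$ is bounded in probability, and $(X_{T-\tau},J_{T-\tau},\beta_T)$ converges in law to $(X_T,J_T,\beta)$.

Finally, since $E^2=0$, the matrix $(I-\beta_tE)\hJ_{T-\tau,t}$ solves a linear ODE with coefficient $(I-\beta_tE)\nabla v_t(\hX_t)(I+\beta_tE)$. It starts from $I$ and runs for time $\tau$, so its final value tends to $I$ in probability. As $\hJ_T=\hJ_{T-\tau,T}J_{T-\tau}$, the claim follows.
\end{proof}

\textbf{Sharpness of Theorem \ref{thm:align}.} In the setting of Section \ref{sec:align}, take $u$ tangent and $\nu$ normal to $\cM$ at some point $y_0$. By Theorem \ref{thm:align}(b) with zero error, the leading $d$-dimensional subspace of $(I+\beta\nu u^\top)J_T$ converges to $(I+\beta\nu u^\top)T_{X_\infty}\cM$ as $T\to\infty$. For $y$ near $y_0$, the vector $(I+\beta\nu u^\top)\Pi_yu$ has norm at most $1+|\beta|$ and normal component at least $|\beta|/2$. There is therefore a constant $c=c(\pd)>0$ with the following property. For all $\gamma\in(0,1]$ and $\cL>0$, and all large $T$, some error with loss at most $\cL$ produces
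\[
\big\|\widehat\Pi_T-\Pi_{\pi(\hX_T)}\big\|\ge c\min\big\{1,\sqrt{\cL/\gamma}\big\}
\]
with probability at least $c$.

Without noise, even a uniform bound on the error is not enough.

\begin{proposition}[The probability flow ODE]\label{prop:ode}
Let $\gamma=0$. For every $O\in SO(D)$ and $\eta>0$, there is a smooth error with $\sup|e|\le\eta$ such that $|\hX_T-X_T|\le\eta$ for every seed, and $\hJ_T=OJ_T$ with probability at least $1-\eta$.
\end{proposition}

\begin{proof}
Write $O=\exp\Omega$ with $\Omega$ skew-symmetric, and fix $r>0$. By Vitali's covering theorem, there are finitely many disjoint balls $B(x_i,r_i)$ with $r_i\le r$, and a number $a<1$, such that the smaller balls $B(x_i,ar_i)$ have total $\rho_T$-mass at least $1-\eta$. Let $\phi$ be smooth, equal to $1$ on $[0,a]$ and to $0$ on $[1,\infty)$, and put
\[
f(x)=\sum_i\phi(|x-x_i|/r_i)\,\Omega(x-x_i).
\]
The time-one map $\Psi$ of $f$ moves each point by at most $2r$, and $\nabla\Psi=O$ on the smaller balls.

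Let $\Phi_t$ be the exact flow map from time $t$ to time $T$. Take a smooth $\psi$ supported in $(0,T)$ with $\int\psi=1$, and set $\chi_t=\psi_t(\nabla\Phi_t)^{-1}f\circ\Phi_t$. Since $\nabla v$ is bounded, $\sup|\chi|=O(r)$. The point $z_t=\Phi_t(\hX_t)$ solves $\dot z_t=\psi_tf(z_t)$ with $z_0=X_T$. Therefore $\hX_T=\Psi(X_T)$ and $\hJ_T=\nabla\Psi(X_T)J_T$. It remains to take $r$ small.
\end{proof}

\section{Conclusion and limitations}

For a sampler that injects noise, score matching learns the derivative of the sampling map along with the distribution of its output. This holds even when the Jacobian of the network is inaccurate at every noise level. On manifold data, it yields the alignment and the spectral gap observed in \cite{cdc} from the training loss alone. The relevant parameter is the ratio of the loss to the noise strength, so samplers with the same marginals and the same network can have very different guarantees for their tangent dynamics.

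\textbf{Limitations.} The discrete bound needs a step size that is small relative to the roughness of the network, so it says little about samplers with a few steps. We proved Theorem \ref{thm:align} only in continuous time, and its constants depend on the manifold and the ambient dimension. The powers of $M$ and $\Lambda$ and the exponent $1/4$ are not optimized. A fixed relative error at all noise levels has infinite total loss. Support recovery is known in that regime \cite{ainr}, but we do not know whether the Lyapunov gap survives it. We have not run experiments on trained networks.

\appendix

\section{From Markov chains to samplers}
\label{app:cor}

\begin{proof}[Proof of Corollary \ref{cor:euler}]
We check the two assumptions for the chain $X_k=X_{t_k}$. If $\rho$ is the law of $Y+\sigma Z$, then
\[
\nabla^2\log\rho(x)=\sigma^{-4}\,\mathrm{Cov}(Y\mid Y+\sigma Z=x)-\sigma^{-2}I .
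\]
So (A2) holds with $K_k=\sigma_{t_k}^{-2}$.

For (A1), we use the Bismut--Elworthy--Li formula \cite{el}. It states that, for bounded Borel $\phi$ and a unit vector $u$,
\[
u\cdot\nabla\cP_k\phi(x)=\EE[\phi(X_{k+1})\,\zeta\mid X_k=x],\qquad
\zeta=\frac1{G_k}\int_{t_k}^{t_{k+1}}g_t\,(J_{t_k,t}u)\cdot dW_t .
\]
The step size condition gives $\|J_{t_k,t}\|\le e$. Thus $\zeta$ has conditional mean zero and conditional variance at most $e^2/G_k$. By the Cauchy--Schwarz inequality, (A1) holds with $a_k=G_k/e^2$.

Theorem \ref{thm:main}, with $A_k=h\nabla v_{t_k}(X_k)$ and $\chi_k=h\chi_{t_k}$, now bounds the probability of the event under the exact law by $CM^4\Lambda^3(1+S_h)\epsilon_h^2/\delta^2$. The event depends only on the states at the grid times. The first inequality in \eqref{eq:transfer}, which holds for any two probability measures, transfers the bound to the learned chain.
\end{proof}

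\begin{proof}[Proof of Corollary \ref{cor:cont}]
Multiply $\chi$ by a smooth, compactly supported spatial cutoff with values in $[0,1]$ that equals one on $B(0,R)$. This does not increase $\epsilon$, and it does not change $\hJ$ on paths that stay in this open ball. The new error and its gradient are bounded and continuous. As $h\to0$, we therefore have $S_h\to S$ and $\limsup\epsilon_h\le\epsilon$.

Along each continuous path, the Euler products converge uniformly to $J_{s,t}$ and $\hJ_t$. Consider a path that stays in $B(0,R)$ and belongs to the event of the corollary. For all small $h$, it is discretely $(2M,2\Lambda)$-tame and satisfies $\max_k|\hJ_k-J_k|>\delta$. Apply Fatou's lemma to the bound under the exact law in the preceding proof, and then let $R\to\infty$. This proves the claim for $\PP$, and \eqref{eq:transfer} proves it for $\hP$.
\end{proof}

\section{The exact denoiser near a manifold}
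\label{app:laplace}

\begin{proof}[Proof of Lemma \ref{lem:exact}]
By Jensen's inequality, $\EE|m_t(X_t)-X_t|^2\le D\sigma_t^2$. The drift in \eqref{eq:diffusion} is thus almost surely integrable on $[0,\infty)$, and the noise term is an $L^2$-bounded martingale. So $X_t$ converges, and $\EE|X_t-X_\infty|\le3\sqrt D\,\sigma_t$. The limit has law $\pd$ and hence lies in $\cM$.

Extend $y\mapsto\Pi_y$ to a Lipschitz matrix field on $\RR^D$. Then $\EE\|\Pi_{X_t}-\Pi_{X_\infty}\|$ and $\EE\|\Pi_{Y+\sigma_tZ}-\Pi_Y\|$ are $O(\sigma_t)$. Since $X_t$ has the law of $Y+\sigma_tZ$, it suffices to prove, uniformly in $y\in\cM$, that
\[
\EE\|\nabla m_t(y+\sigma Z)-\Pi_y\|\le C\sigma^{1/2},\qquad\sigma=\sigma_t .
\]
Translate so that $y=0$, and set $R=\sigma^{-1/10}$. We always have $\|\nabla m_t\|\le\mathrm{diam}(\cM)^2/\sigma^2$. We may therefore assume that $\sigma$ is small, and discard the event $|Z|>R$, whose probability is smaller than any power of $\sigma$.

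The matrix $\nabla m_t(\sigma Z)$ is the covariance of the probability measure proportional to
\[
\exp(z\cdot Z-|z|^2/2)\,\mu_\sigma(dz),\qquad\mu_\sigma(B)=\sigma^{-d}\pd(\sigma B).
\]
Near the origin, $\cM/\sigma$ is a graph $z=a+q(a)$ over $a\in T_0\cM$, with $q(a)$ normal and $|q(a)|\le C\sigma|a|^2$. In this chart, $\mu_\sigma=f_0(1+O(\sigma|a|))\,da$, where $f_0$ is the density at the origin. On the part $|a|\le4R$, the weighted measure is thus
\[
f_0\exp(a\cdot\Pi_0Z-|a|^2/2)\big(1+O(\sigma R^3)\big)\,da,
\]
and its mass is bounded below by a positive constant.

All other points of $\cM/\sigma$ have $|z|>4R$, and their weight is at most $e^{-|z|^2/4}$. They contribute less than any power of $\sigma$ to the moments of order at most two. The same holds for the region $|a|>4R$ of the Gaussian integral. After normalization, the first and second moments therefore differ from those of $N(\Pi_0Z,\Pi_0)$ by $O(\sigma R^4)$ and $O(\sigma R^5)$ respectively. The covariance is $\Pi_0+O(\sigma R^5)=\Pi_0+O(\sigma^{1/2})$. All constants are uniform in $y$ by compactness.
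\end{proof}

\section{Products of nearly diagonal matrices}
\label{app:products}

\begin{proof}[Proof of Lemma \ref{lem:products}]
Write $B_k$ in blocks $B_k^{ij}$ with respect to $\mathrm{ran}\,\Pi\oplus\ker\Pi$. Define $\Gamma_{k_0}=0$ and
\[
\alpha_k=B_k^{11}+B_k^{12}\Gamma_k,\qquad
\Gamma_{k+1}=(B_k^{21}+B_k^{22}\Gamma_k)\,\alpha_k^{-1},\qquad
\beta_k=B_k^{22}-\Gamma_{k+1}B_k^{12}.
\]
If $\|\Gamma_k\|\le1$, then $\|\alpha_k-I\|\le2\delta_k$ and
\[
\|\Gamma_{k+1}\|\le\frac{\delta_k+(q_k+\delta_k)\|\Gamma_k\|}{1-2\delta_k}\le\tfrac12\|\Gamma_k\|+2\delta_k .
\]
By induction, $\|\Gamma_k\|\le1$ for all $k$, and $\|\Gamma_n\|\le4\sum_k2^{k-n}\delta_k$. Also $\|\beta_k-q_kI\|\le2\delta_k$, so $\|\alpha_k^{-1}\|\,\|\beta_k\|\le1/2$.

With $Q_k=\left(\begin{smallmatrix}I&0\\ \Gamma_k&I\end{smallmatrix}\right)$, we have
\[
Q_{k+1}^{-1}B_kQ_k=\begin{pmatrix}\alpha_k&B_k^{12}\\0&\beta_k\end{pmatrix}.
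\]
Put $\alpha=\alpha_{n-1}\cdots\alpha_{k_0}$ and $\beta=\beta_{n-1}\cdots\beta_{k_0}$. Multiplying the triangular matrices gives
\[
J=Q_n\begin{pmatrix}\alpha&0\\0&\beta\end{pmatrix}\begin{pmatrix}I&\Sigma\\0&I\end{pmatrix}H,\qquad
\Sigma=\sum_k(\alpha_k\cdots\alpha_{k_0})^{-1}B_k^{12}\,\beta_{k-1}\cdots\beta_{k_0}.
\]
Here $\|\Sigma\|\le\sum_k2\delta_k2^{k_0-k}\le1$. The two triangular factors and their inverses thus have norm at most $2$. The singular values of $J$ are therefore within a factor $4\kappa$ of those of $\mathrm{diag}(\alpha,\beta)$.

The singular values of $\alpha$ are $\exp(O(\sum_k\delta_k))$, and those of $\beta$ are $\prod_kq_k\cdot\exp(O(\sum_k\delta_k))$. Moreover $\|\alpha^{-1}\|\,\|\beta\|\le2^{k_0-n}$, so the singular values of $\alpha$ are the $d$ largest. This proves the claim about $s_i(J)$.

A unit vector in the range of $\widehat\Pi$ has the form $Jx$ with $|x|\le1/s_d(J)\le4\kappa\|\alpha^{-1}\|$. Replacing $\beta$ by zero in the factorization moves this vector into the graph of $\Gamma_n$, by a distance of at most $4\kappa\|\beta\||x|\le16\kappa^22^{k_0-n}$. The two subspaces have the same dimension, so this also bounds the distance between their projectors. Finally, the projector onto the graph of $\Gamma_n$ is within $\|\Gamma_n\|$ of $\Pi$.
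\end{proof}

\end{document}
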